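\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Learning New Inputs at a Cost Independent of the Old Ones:\\ An Algorithm and Analysis for the Polynomial Regression Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A newly installed sensor may interact with every input recorded before it. In a model of degree $r$ in $d$ historical inputs, this creates about $d^r$ coefficients, all attached to a variable that the historical data does not contain. We prove that the number of new samples needed to learn such a model can nevertheless be bounded independently of $d$. For new inputs that are independent of the old ones, we give a polynomial-time algorithm that reaches excess risk $\varepsilon$ from $O(1/\varepsilon)$ new samples. It needs no sparsity, rank or genericity assumption. A polynomial number of historical samples suffices for every isotropic log-concave distribution of the old inputs. For Gaussian old inputs and dependent new inputs satisfying an overlap condition, we determine the minimax risk from $n_S$ historical and $n_T$ new samples. Up to constants it is $\min\{d^r/n_T,\ n_T^{-1/(r+1)}+1/\log(e+n_S/d^r)\}$. No dimension-free guarantee is possible for logistic regression with interactions, or for ReLU networks with six hidden units.
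\end{abstract}

\section{Introduction}

A hospital or a factory that adopts a new measuring device owns two datasets. The \emph{source} dataset has many labelled records of the $d$ historical inputs. The \emph{target} dataset also contains the new measurement, but it starts empty and grows slowly. The practical question is how many new records must be collected before a model using all the inputs can be trained.

\citet{silvestrin} call this problem incremental input transfer learning. For a linear model with independent Gaussian new inputs and known variances, they prove that pooling the two datasets does no harm. They leave open non-linear models, dependent inputs, and the effect of the two sample sizes. They also observe that a single product of an old and a new input can make pooling worse than ignoring the source.

Such products seem to put the problem out of reach of the source data. Suppose that the label is $Y=b(X)Z+w$, where $X$ is historical, $Z$ is new, independent and centred, $w$ is noise, and $b$ is a polynomial of degree $r$. The best historical predictor is zero, whatever $b$ is. Counting parameters suggests that about $d^r$ new records are needed. We show that this count is wrong for polynomial models of every degree and with any fixed number of new inputs. Our results are the following:
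\begin{itemize}
\item For independent new inputs, the source data can be compressed in polynomial time into a number of features that depends neither on $d$ nor on the accuracy. Least squares on these features learns the entire model from $O(1/\varepsilon)$ target samples (Theorem~\ref{thm:indep}).
\item For dependent new inputs under an overlap condition, the target sample size is still dimension-free. We find the minimax risk as a function of $d$ and both sample sizes, up to constants (Theorem~\ref{thm:overlap}).
\item For small neural networks and for logistic regression with interactions, order $d$ target samples are necessary even with unlimited source data (Proposition~\ref{prop:nogain}).
\end{itemize}
The first result rests on a fact about real polynomials: all ways of writing one polynomial as a sum of a given number of squares use terms from a single space, whose dimension is bounded independently of the number of variables. We prove a stable and algorithmic form of this fact. All proofs are in Appendix~\ref{app}.

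\section{Related Work}

\textbf{Heterogeneous transfer learning:} Besides \citet{silvestrin}, linear regression with mismatched features is studied by \citet{chang} and \citet{zheng}. The closest non-linear work that we know is \citet{kwon}. They split the target regression function into a part explained by a source predictor and a remainder that is learned from target labels, and they gain when the remainder is small or smooth. In the example above the remainder is the whole function. Proposition~\ref{prop:lower} shows that transferring only the source predictor then requires order $d^r$ target samples.

\textbf{Missing data:} Our setting is regression with one block of covariates missing. It goes back at least to \citet{gourieroux}, and \citet{risebrow} give minimax results for linear models with blockwise missing covariates. We know of no earlier bound on the number of complete samples that is independent of $d$ for unrestricted polynomial interactions.

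\textbf{Second moments of the label:} Squared labels are known to reveal the linear subspace on which a model depends, both in dimension reduction \citep{yin} and in meta-learning \citep{tripuraneni}. This idea essentially handles the case $r=1$ of Theorem~\ref{thm:indep}. For $r\ge2$ the model need not depend on a small subspace of the inputs. Algorithms for decomposing sums of powers of polynomials \citep{garg,bafna} assume non-degenerate components. We allow all components and recover a space that contains every decomposition.

\textbf{Algebraic and probabilistic tools:} In their proof of Stillman's conjecture, \citet{ananyan} showed that a few polynomials of bounded degree behave like polynomials in a few variables. We use the form of this principle due to \citet{ess}, together with their ultraproduct method. For dependent inputs we need an entropy bound whose model is the Sudakov minoration of \citet{talagrand} for Gaussian chaos of order two. We prove the version that we need for all orders.

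\section{Defining a polynomial model for the two datasets}
\label{sec:model}

The historical inputs $X\in\R^d$ have law $\mu$. The new inputs $Z$ enter through a known feature map $\psi$ with values in $\R^k$. Let $\Pol_r$ be the space of polynomials of degree at most $r\ge1$ on $\R^d$, and let $M=\dim\Pol_r\asymp d^r$. The label is
\begin{equation}\label{eq:model}
Y=f(X,Z)+w,\qquad f(x,z)=\ip{b(x)}{\psi(z)},\qquad b\in\Pol_r^k,
\end{equation}
where $w\sim\mathcal N(0,\sigma^2)$ is independent of $(X,Z)$. If $\psi$ lists the monomials of degree at most $r$ in the new inputs, the model contains every polynomial of degree $r$ in $(x,z)$.

The source dataset consists of $n_S$ copies of $(X,Y)$ and the target dataset of $n_T\ge1$ copies of $(X,Z,Y)$, all independent. The coefficients $b$, the noise level and the law of $Z$ given $X$ are unknown. The excess risk of a predictor is
\[
\risk(\hat f)=\E\big(\hat f(X,Z)-f(X,Z)\big)^2,
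\]
averaged over the data, any internal randomness and an independent test point.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm of a random variable. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\|\cdot\|_\gamma$, $\|\cdot\|_\mu$ are $L^2$ norms. We always assume $\|Y\|_8\le K$ for some $K\ge1$. \emph{Positive constants $c,C$ depend only on $k,r,K$} and may change from line to line. We consider two conditions on the inputs.

\textbf{Independence (I):} $Z$ is independent of $X$. We have $\|h\|_4\le K\|h\|_2<\infty$ for all $h=\ip{v}{\psi(Z)}$ with $v\in\R^k$ and all $h=p(X)$ with $p\in\Pol_{2r}$. For some $\kappa\ge1$,
\[
\kappa^{-1}\|p\|_\gamma\le\|p\|_\mu\le\kappa\|p\|_\gamma\qquad\text{for all }p\in\Pol_{2r}.
\]
The number $\kappa$ is finite for every $\mu$ with a density and finite moments. It may grow with $d$, and it will affect only the source sample size. Every isotropic log-concave $\mu$ qualifies, with $K$ depending only on $r$ and $\kappa\le Cd^C$ (Appendix~\ref{app:logconcave}).

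\textbf{Overlap (O):} $X\sim\gamma$, $\||\psi(Z)|\|_8\le K$, and $\E[\psi(Z)\psi(Z)^\top\mid X]\succeq K^{-1}I_k$ almost surely. The dependence between $X$ and $Z$ is otherwise arbitrary. For $\psi(z)=(1,z)$, it is enough that $Z$ is bounded and $\mathrm{Var}(Z\mid X)$ is bounded below.

\textbf{Basic estimator:} Under either condition, clipped least squares on the target data has risk $O(d^r/n_T)$ once $n_T\ge Cd^r$ (Lemma~\ref{lem:ls}). No target-only method has a better worst-case rate (Proposition~\ref{prop:lower}). We are mainly interested in $n_T\ll d^r$, where the worst-case risk of such methods stays bounded away from zero.

\section{Variance-feature estimator}

We assume (I) in this section. We first identify what the source labels say about $b$. We then turn this information into linear constraints, and the constraints into features.

\subsection{The second moment of the source labels}

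Let $\Gamma=\E[\psi(Z)\psi(Z)^\top]$. By independence,
\begin{equation}\label{eq:sos}
P(x):=\E[Y^2\mid X=x]=|\beta(x)|^2,\qquad \beta=(\Gamma^{1/2}b,\ \sigma)\in\Pol_r^{k+1}.
\end{equation}
So $P$ can be estimated from the source data, and it is a sum of $k+1$ squares. It does not determine $\beta$, even up to rotation. For example, $(x_1^2+x_2^2)^2=(x_1^2-x_2^2)^2+(2x_1x_2)^2$. We will find a small space containing the entries of every solution $\beta$ of Equation~\ref{eq:sos}. The bound on the number of squares is essential, because the terms of $|x|^4=\sum_{i,j}(x_ix_j)^2$ span all quadratic forms.

\subsection{From sums of squares to linear constraints}
\label{sec:constraint}

For an integer $N$, let $\Sp$ be the unit sphere of $\R^N$ with its uniform probability measure and $L^2$ norm $\|\cdot\|_\Sp$. Let $\mathcal B$ be the unit ball, in this norm, of the maps $\Sp\to\R^{k+1}$ given by polynomials of degree at most $r$. For $\beta\in\mathcal B$, let $u(\beta)=(\beta_1(e_1),\dots,\beta_1(e_N))$ list the values of its first entry at the coordinate vectors.

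\begin{proposition}\label{prop:det}
There are $N\ge2$ and $\alpha\in(0,1/2]$, depending only on $k,r$, with the following property. If $p\in L^2(\Sp)$, $0\le\eta\le1$, and $\beta^1,\dots,\beta^N\in\mathcal B$ satisfy $\||\beta^i|^2-p\|_\Sp\le3\eta$ for all $i$, then
\[
\big|\det\big(u(\beta^1),\dots,u(\beta^N)\big)\big|\le C\eta^{N\alpha}.
\]
\end{proposition}

We fix these $N$ and $\alpha$. The proposition concerns only $N$ variables, and we bring it to $\R^d$ through random spheres. Suppose that $\hat P\in\Pol_{2r}$ estimates $P$ with tolerance $\delta\in(0,1]$. Put $\eta=\sqrt\delta$, and fix a subset $\mathcal B_\eta\subset\mathcal B$ of size at most $(C/\eta)^C$ that is $\eta$-dense in the supremum norm.

Draw a $d\times N$ matrix $G$ with independent columns $g_1,\dots,g_N\sim\gamma$. Set $p_G(y)=\hat P(Gy)$ and $\rho^2=1+\|p_G\|_\Sp$, and form the finite set
\[
U=\big\{u(\beta'):\ \beta'\in\mathcal B_\eta,\ \||\beta'|^2-p_G/\rho^2\|_\Sp\le3\eta\big\}\subset\R^N.
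\]
Choose $u_1,\dots,u_{N-1}\in U$ in turn, each as far as possible from the span of the previous ones. Let $a(G)$ be a unit vector orthogonal to all of them, with $a(G)=e_1$ if $U$ is empty. By Proposition~\ref{prop:det}, $a(G)$ is nearly orthogonal to all of $U$. Each entry of the unknown $\beta$ therefore nearly satisfies the linear constraint $\sum_i a_i(G)\beta_j(g_i)=0$ for most $G$.

\subsection{The variance-feature algorithm}

Algorithm~\ref{alg} collects many such constraints and keeps the polynomials that violate them least. It does not need to know $\mu$, $\kappa$, $K$ or $\sigma$.

\begin{algorithm}[ht]
\caption{Variance-feature estimator}\label{alg}
\begin{algorithmic}[1]
\State Fit $\hat P\in\Pol_{2r}$ to the squared source labels by least squares. Set $\delta=\min\{1,(\dim\Pol_{2r}/n_S)^{1/4}\}$.
\State Draw $\lceil M^2/\delta\rceil$ independent matrices $G$ and compute $a(G)$ for each.
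\State Let $\hat Q(p)$ be the average of $\big(\sum_ia_i(G)p(g_i)\big)^2$ over these draws, a quadratic form on $(\Pol_r,\|\cdot\|_\gamma)$.
\State Let $V$ be spanned by eigenvectors for the $N-1$ smallest eigenvalues of $\hat Q$. If $M<N$, let $V=\Pol_r$.
\State Fit the target labels by least squares over $\mathcal F_V=\{\ip{p(x)}{\psi(z)}:p\in V^k\}$.
\State Return the fit clipped to $[-\sqrt{n_T},\sqrt{n_T}]$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:features}
For any $\hat P\in\Pol_{2r}$ and $\delta\in(0,1]$, steps 2--4 take time polynomial in $d$ and $1/\delta$, for fixed $k,r$. They return a space $V$ of dimension less than $N$. For every $\beta\in\Pol_r^{k+1}$ with $\||\beta|^2-\hat P\|_\gamma\le\delta$,
\[
\E\sum_{j}\dist_\gamma(\beta_j,V)^2\le C(1+\|\beta\|_\gamma^2)\,\delta^\alpha .
\]
\end{proposition}

Neither the dimension of $V$ nor the error bound involves $d$. Letting $\delta\to0$ gives the algebraic fact stated in the introduction: the entries of all solutions of $|\beta|^2=P$ span a space of dimension less than $N$.

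\section{Transfer gain with independent inputs}

\begin{theorem}\label{thm:indep}
Assume (I).

(a) For fixed $k,r$, Algorithm~\ref{alg} runs in time polynomial in $d,n_S,n_T$ and satisfies
\[
\risk(\hat f)\le\frac{C}{n_T}+C\kappa^4\Big(\frac{d^{2r}}{n_S}\Big)^{\alpha/4}.
\]

(b) If $\mu=\gamma$, replacing step 1 by a minimum distance estimator gives
\[
\risk(\hat f)\le\frac{C}{n_T}+C\Big(\frac{d^{r}}{n_S}\Big)^{\alpha/4}.
\]
\end{theorem}

Thus $C/\varepsilon$ target samples and $C(\kappa d/\varepsilon)^C$ source samples give risk $\varepsilon$, uniformly over the model. Nothing is assumed about the law of $Z$ beyond a moment condition. In particular it may be Gaussian, in which case the source data cannot identify $b$. Part (b), for which we do not claim polynomial time, has the best possible dependence of $n_T$ on $\varepsilon$ and of $n_S$ on $d$:

\begin{proposition}\label{prop:lower}
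Let $Y=b(X)Z+w$, with $X,Z,w$ independent and standard Gaussian, $b\in\Pol_r$ and $\|b\|_\gamma\le1$. Every estimator has worst-case risk at least
\[
c\Big(\frac1{n_T}+\min\Big\{1,\frac{d^r}{n_S+n_T}\Big\}\Big).
\]
An estimator that receives the exact $\E[Y\mid X]$ and $\mathrm{Var}(Y)$ in place of the source data has worst-case risk at least $c\min\{1,d^r/n_T\}$.
\end{proposition}

The regression function and the residual variance are the two quantities that data-pooling estimates from the source. For $1\ll n_T\le d^r$, knowing them exactly leaves a constant worst-case risk, while the risk of Algorithm~\ref{alg} is small once the source is large.

\section{Transfer gain with dependent inputs}

When $Z$ depends on $X$, the function $P$ need not be a polynomial. Under (O) it still gives a pointwise bound,
\begin{equation}\label{eq:envelope}
|b(x)|^2\le K\,\E[Y^2\mid X=x].
\end{equation}
A common pointwise bound on a family of Gaussian polynomials makes its entropy dimension-free. A finite source dataset can check such a bound only for finitely many polynomials at a time, so we need the following form of the statement.

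\begin{proposition}\label{prop:entropy}
Let $X\sim\gamma$, $\mathcal C\subset\Pol_r$, and let $m\ge1$ be an integer. Suppose that $\E\max_{i\le4^m}|p_i(X)|\le S$ for all $p_1,\dots,p_{4^m}\in\mathcal C$. Then $\mathcal C$ contains a $(CS/\sqrt m)$-net for $\|\cdot\|_\gamma$ with at most $\exp(Cm^r)$ elements. Here $C$ depends only on $r$.
\end{proposition}

Checking the hypothesis takes $d^re^{Cm}$ source samples. Selecting an element of the net with the target data then gives risk $C(1/m+m^r/n_T)$. Both costs turn out to be necessary.

\begin{theorem}\label{thm:overlap}
Let $d\ge r$ and
\[
\Psi=\min\Big\{\frac{d^r}{n_T},\ \ n_T^{-1/(r+1)}+\frac1{\log(e+n_S/d^r)}\Big\}.
\]
Some estimator satisfies $\risk(\hat f)\le C\Psi$ in every model satisfying (O). Conversely, let $\psi(z)=(1,z)$ and let $K$ exceed a constant depending on $r$. Then every estimator has $\risk(\hat f)\ge c\Psi$ in some model satisfying (O), even among those of the form $f(x,z)=p(x)+z$.
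\end{theorem}

For $r=1$ the lower bound uses only linear models with one new input. Their minimax risk under (O) is therefore $\min\{d/n_T,\ n_T^{-1/2}+1/\log(e+n_S/d)\}$ up to constants. For general $r$ and large $d$, dependence raises the target sample size from order $1/\varepsilon$ to order $1/\varepsilon^{r+1}$. It also makes the source sample size exponential in $1/\varepsilon$.

\section{Models in which the source data does not help}

\begin{proposition}\label{prop:nogain}
Let $v\in\{\pm d^{-1/2}\}^d$ be unknown. Let $X$, $\xi\sim\mathcal N(0,1)$ and $w\sim\mathcal N(0,1)$ be independent, with $X\sim\gamma$ in (a)--(c). In each model below, every estimator of $f=\E[Y\mid X,Z]$ has worst-case risk at least $c$ when $n_T\le cd$, whatever $n_S$ is.
\begin{enumerate}
\item[(a)] Logistic regression: $Z=\xi$ and $Y$ is Bernoulli with mean $1/(1+e^{-Z\ip vX})$.
\item[(b)] A ReLU network: $Z$ is uniform on $[0,1]$ and independent of $(X,w)$, and
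\[
Y=\Lambda\big(Z+\ip vX_+-(\ip vX-\tfrac12)_+\big)+w,\qquad \Lambda(t)=t_+-2(t-\tfrac12)_++2(t-1)_+ .
\]
\item[(c)] Dependence without overlap: $Z=\xi-\ip vX$ and $Y=\ip vX+Z+w$.
\item[(d)] Discrete historical inputs: $X$ is uniform on $\{\sqrt d\,e_i\}_{i\le d}$, $Z=\xi$ and $Y=\ip vXZ+w$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) concern the two non-linear families named as future work by \citet{silvestrin}. Parts (c) and (d) show that our conditions on the inputs cannot simply be dropped.

\section{Conclusion}

We asked how many new records are needed after new inputs are added to a polynomial model. Given enough historical data, the answer does not depend on the number of historical inputs, although the number of new coefficients does. It has order $1/\varepsilon$ for independent new inputs and order $1/\varepsilon^{r+1}$ under overlap. In both cases the useful information lies in the conditional second moment of the old labels. A historical predictor alone does not retain it.

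\textbf{Limitations:} Our study is theoretical, and it leaves the following points open.
\begin{enumerate}
\item We give no explicit bounds on $N$ and $1/\alpha$. They may be very large functions of $k$ and $r$, so Algorithm~\ref{alg} is not yet a practical method.
\item Under (I), we do not determine the best exponent of $n_S$.
\item Theorem~\ref{thm:overlap} assumes Gaussian historical inputs, and its estimator is not computationally efficient.
\item Both datasets must follow the same, correctly specified model.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Ananyan and Hochster(2020)]{ananyan} T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. \emph{J. Amer. Math. Soc.} 33, 2020.
\bibitem[Bafna et~al.(2022)]{bafna} M. Bafna, J.-T. Hsieh, P. Kothari and J. Xu. Polynomial-time power-sum decomposition of polynomials. \emph{FOCS}, 2022.
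\bibitem[Bochnak et~al.(1998)]{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Carbery and Wright(2001)]{carbery} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem[Chang et~al.(2024)]{chang} J. H. Chang, M. Russo and S. Paul. Heterogeneous transfer learning for high dimensional regression with feature mismatch. Preprint, 2024.
\bibitem[Erman et~al.(2019)]{ess} D. Erman, S. Sam and A. Snowden. Big polynomial rings and Stillman's conjecture. \emph{Invent. Math.} 218, 2019. arXiv:1801.09852.
\bibitem[Garg et~al.(2020)]{garg} A. Garg, N. Kayal and C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. \emph{FOCS}, 2020.
\bibitem[Goldberg and Jerrum(1995)]{goldberg} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
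\bibitem[Gourieroux and Monfort(1981)]{gourieroux} C. Gourieroux and A. Monfort. On the problem of missing data in linear models. \emph{Rev. Econ. Stud.} 48, 1981.
\bibitem[Kwon and Ham(2026)]{kwon} O.-R. Kwon and D. Ham. Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403, 2026.
\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Alg.} 30, 2007.
\bibitem[Oliveira(2016)]{oliveira} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Relat. Fields} 166, 2016. arXiv:1312.2903.
\bibitem[Risebrow and Berrett(2026)]{risebrow} B. Risebrow and T. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
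\bibitem[Silvestrin et~al.(2022)]{silvestrin} L. P. Silvestrin, H. van Zanten, M. Hoogendoorn and G. Koole. Transfer learning across datasets with different input dimensions: an algorithm and analysis for the linear regression case. arXiv:2202.05069, 2022.
\bibitem[Talagrand(1992)]{talagrand} M. Talagrand. Sudakov-type minoration for Gaussian chaos processes. \emph{Israel J. Math.} 79, 1992.
\bibitem[Tripuraneni et~al.(2021)]{tripuraneni} N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem[van~der Vaart and Wellner(1996)]{vw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Yatracos(1985)]{yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\bibitem[Yin and Cook(2002)]{yin} X. Yin and R. D. Cook. Dimension reduction for the conditional $k$th moment in regression. \emph{J. R. Stat. Soc. B} 64, 2002.
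\bibitem[Zheng et~al.(2026)]{zheng} Z. Zheng, R. Huang and J. Zhao. Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526, 2026.
\end{thebibliography}

\appendix
\section{Proofs and derivations}\label{app}

\subsection{Standard tools}

We use the following results from \citet{lt}, along with symmetrization and the contraction principle.
\begin{itemize}
\item \emph{Hypercontractivity.} On Gaussian polynomials of bounded degree, all $L^s$ norms with $1\le s<\infty$ are equivalent, with constants independent of the number of variables.
\item \emph{Sudakov's inequality.} If $T\subset\R^d$ is $t$-separated and $g\sim\gamma$, then $t\sqrt{\log|T|}\le C\,\E\max_{v\in T}\ip vg$.
\end{itemize}
Write $\hat\E$ for the average over the source data. A class $\mathcal A$ of sets with VC dimension at most $D$ satisfies
\begin{equation}\label{eq:vc}
\Delta(\mathcal A):=\sup_{A\in\mathcal A}\big|(\hat\E-\E)[Y^2\one_A(X)]\big|,\qquad \E\Delta(\mathcal A)\le C\sqrt{D/n_S},
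\end{equation}
by Theorems 2.6.4 and 2.14.1 of \citet{vw} with envelope $Y^2$. Sets defined by one inequality that is quadratic in $D$ real parameters have VC dimension at most $CD$ \citep{goldberg}. The next two lemmas are also standard.

\begin{lemma}\label{lem:ls}
Let $\mathcal F$ be a function space of dimension at most $D\ge1$ on which $\|h\|_4\le C\|h\|_2<\infty$. Let $W$ be a label with $\|W\|_4\le C$ and regression function $F$, and let $h^*$ be the $L^2$ projection of $F$ onto $\mathcal F$. Let $\hat h$ be a least-squares fit from $n\ge C'D$ samples, with $C'$ large enough. On an event $\Omega$ of probability at least $1-2e^{-cn}$ we have $\E[\|\hat h-h^*\|_2^2\one_\Omega]\le CD/n$. The fit clipped at $\pm\sqrt n$ has excess risk at most $C(\|h^*-F\|_2^2+D/n)$.
\end{lemma}

\emph{Proof.} Let $\phi$ be the vector of an orthonormal basis of $\mathcal F$. By \citet{oliveira}, with probability at least $1-t$ its empirical Gram matrix has smallest eigenvalue at least $1-C\sqrt{(D+\log(2/t))/n}$. Let $\Omega$ be the event that this eigenvalue is at least $1/2$. On $\Omega$, $\|\hat h-h^*\|_2$ is at most twice the norm of the sample mean of $(W-h^*)\phi$. This vector is centred, and its second moment is at most $\|W-h^*\|_4^2\sum_l\|\phi_l\|_4^2\le CD$. This proves the first claim. Clipping is a contraction, and it changes $F$ by at most $\E F^4/n$ in squared norm. Outside $\Omega$ the clipped loss is at most $2n+C$. The second claim follows. $\square$

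\begin{lemma}\label{lem:fano}
Let models be indexed by a set $\mathcal W=-\mathcal W$ containing at least half of $\{\pm1\}^D$. Let $\ell_v(h)$ be the excess risk of a fixed function $h$ in model $v$. Suppose that the Kullback--Leibler divergence between any two laws of the full data is at most $D/128$. Suppose also that $\ell_v(h)+\ell_{v'}(h)\ge\theta$ for all $h$ whenever $v,v'$ differ in at least $D/4$ places. Then every estimator has risk at least $\theta/8$ in some model.
\end{lemma}

\emph{Proof.} Take a maximal $D/4$-separated subset $\mathcal V\subset\mathcal W$ containing a pair $\pm v$. By Hoeffding's inequality, $|\mathcal V|\ge\max\{2,e^{D/8}/2\}$, so $\log|\mathcal V|\ge D/16$. The divergences are thus at most $\frac18\log|\mathcal V|$. By Fano's inequality, or Pinsker's if $|\mathcal V|\le3$, every test errs with probability at least $1/4$ under some $v\in\mathcal V$. The test that minimizes $\ell_{v'}(\hat f)$ over $v'\in\mathcal V$ errs only if $\ell_v(\hat f)\ge\theta/2$. $\square$

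\subsection{Proof of Proposition \ref{prop:det}}

\emph{Step 1: the exact statement.} We show that some $N\ge2$ has the following property. Whenever $N$ tuples of $k+1$ polynomials of degree at most $r$ on $\R^N$ have the same Euclidean norm at each point of $\Sp$, their first entries are linearly dependent on $\Sp$. Suppose instead that for each $N\ge2$ there is a counterexample $\beta^{N,1},\dots,\beta^{N,N}$.

Fix a non-principal ultrafilter on the integers $N\ge2$. Let $\mathbf S$ be the graded ring of sequences of bounded degree in $\R[y_1,y_2,\dots]$, where two sequences are identified if they agree on a set of the ultrafilter. Its degree zero part is an ordered field $\R^*$. Let $\mathbf S_+$ be the ideal generated by the homogeneous elements of positive degree. Theorems 1.2 and 1.3 of \citet{ess} state that $\mathbf S$ is the polynomial ring $\R^*[\mathcal E]$, for any set $\mathcal E$ of homogeneous elements of $\mathbf S_+$ that maps to a basis of $\mathbf S_+/\mathbf S_+^2$.

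Let $q=(y_1^2+\dots+y_N^2)_N$. A quadratic element of $\mathbf S_+^2$ is a finite sum of products of linear elements, so it is represented by forms of bounded rank. Hence $q\notin\mathbf S_+^2$, and we can choose $\mathcal E$ to contain $q$. For $h\in\mathbf S$, let $\bar h$ be obtained by substituting $1$ for the variable $q$. This is a ring homomorphism that does not increase degrees, and $h-\bar h\in(q-1)\mathbf S$.

Let $p=(|\beta^{N,1}|^2)_N$. Then $\bar p$ involves only a finite set $\mathcal E_0\subset\mathcal E$ of variables. Let $h_1,\dots,h_s$ be the monomials in $\mathcal E_0$ whose degree in $\mathbf S$ is at most $r$, with representatives $(h_{i,N})_N$. We view $h_{i,N}$ as a function on the unit sphere of $\R^N$ by setting $y_l=0$ for $l>N$. For each $N>s$, linear independence lets us choose a tuple $\beta^N$ among the $\beta^{N,i}$ such that
\begin{equation}\label{eq:outside}
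\beta^N_1\notin\operatorname{span}(h_{1,N},\dots,h_{s,N})\quad\text{as functions on the sphere.}
\end{equation}
Let $\beta=(\beta^N)_N\in\mathbf S^{k+1}$. A real polynomial vanishing on the unit sphere is divisible by $|y|^2-1$. Therefore $|\beta|^2-p\in(q-1)\mathbf S$, which gives
\[
\bar\beta_1^2+\dots+\bar\beta_{k+1}^2=\bar p.
\]

Suppose that a variable $t\in\mathcal E\setminus\mathcal E_0$ occurs in the $\bar\beta_j$, with highest power $m\ge1$. The coefficient of $t^{2m}$ on the left is a sum of squares of polynomials that are not all zero. Over an ordered field such a sum is non-zero. But $t$ does not occur on the right, so no such $t$ exists. Hence $\bar\beta_1$ is an $\R^*$-linear combination of $h_1,\dots,h_s$. Since $\beta_1-\bar\beta_1\in(q-1)\mathbf S$, Equation~\ref{eq:outside} fails for infinitely many $N$. This is a contradiction.

\emph{Step 2: stability.} Fix $N$ from Step 1. On the compact semialgebraic set $\mathcal B^N$, consider the polynomial functions
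\[
F=\sum_i\big\||\beta^i|^2-|\beta^1|^2\big\|_\Sp^2,\qquad H=\det\big(u(\beta^1),\dots,u(\beta^N)\big).
\]
By Step 1, $H$ vanishes wherever $F$ does. For continuous semialgebraic functions on a compact semialgebraic set, this implies $|H|^m\le CF$ for some integer $m\ge1$. This is the \L ojasiewicz inequality \citep[Corollary 2.6.7]{bcr}. Under the hypothesis of the proposition $F\le36N\eta^2$, so we can take $\alpha=\min\{1/2,\,2/(mN)\}$. $\square$

\subsection{Proof of Proposition \ref{prop:features}}

The running time follows from the size of $\mathcal B_\eta$, because everything else is polynomial arithmetic and linear algebra in dimension at most $Cd^{2r}$. We may assume $M\ge N$. Define
\[
Q(p)=\E\Big(\sum_ia_i(G)p(g_i)\Big)^2=\E\hat Q(p).
\]

\emph{Step 1: $Q$ is small on the entries of $\beta$.} In the greedy choice of Section~\ref{sec:constraint}, the successive distances to the current span do not increase. For any $u\in U$, each of them is at least $\dist(u,\operatorname{span}(u_1,\dots,u_{N-1}))\ge|\ip{a(G)}u|$. Proposition~\ref{prop:det} gives
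\[
|\ip{a(G)}u|\le|\det(u_1,\dots,u_{N-1},u)|^{1/N}\le C\eta^\alpha.
\]
For each $y\in\Sp$ we have $Gy\sim\gamma$, so $\E\||\beta\circ G|^2-p_G\|_\Sp^2\le\delta^2$. The event $\Omega$ that this norm is at most $\eta$ has probability at least $1-\delta$.

On $\Omega$ we have $\|\beta\circ G\|_\Sp^2\le\|p_G\|_\Sp+\eta\le\rho^2$, so $\tilde\beta=\beta\circ G/\rho$ lies in $\mathcal B$. Choose $\beta'\in\mathcal B_\eta$ uniformly within $\eta$ of $\tilde\beta$. Then $\||\beta'|^2-|\tilde\beta|^2\|_\Sp\le\eta\|\beta'+\tilde\beta\|_\Sp\le2\eta$, and so $u(\beta')\in U$. It follows that
\[
\Big|\sum_ia_i(G)\beta_1(g_i)\Big|\le\rho\,(C\eta^\alpha+\sqrt N\eta)\le C\rho\,\delta^{\alpha/2}\quad\text{on }\Omega.
\]
Hypercontractivity gives $\E\rho^2\le1+\|\hat P\|_\gamma\le C(1+\|\beta\|_\gamma^2)$. By Cauchy--Schwarz and hypercontractivity, $\Omega^c$ contributes at most $C\|\beta\|_\gamma^2\sqrt\delta$ to $Q(\beta_1)$. Permuting the entries of $\beta$ does not change $|\beta|^2$. Hence, for all $j$,
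\begin{equation}\label{eq:smallQ}
Q(\beta_j)\le C(1+\|\beta\|_\gamma^2)\delta^\alpha.
\end{equation}

\emph{Step 2: $Q$ has fewer than $N$ small eigenvalues.} Let $p_1,\dots,p_N\in\Pol_r$ be orthonormal. Let $A=(p_l(g_i))_{l,i\le N}$, with smallest singular value $s$. Since $a(G)$ is a unit vector, $\sum_lQ(p_l)=\E|Aa(G)|^2\ge\E s^2$. Expanding the determinant and using orthonormality gives $\E(\det A)^2=N!$. Also $(\det A)^2\le s\|A\|_F^{2N-1}$. By Cauchy--Schwarz and hypercontractivity,
\[
N!\le(\E s^2)^{1/2}\big(\E\|A\|_F^{4N-2}\big)^{1/2}\le C(\E s^2)^{1/2}.
\]
Taking the $p_l$ to be the lowest eigenvectors shows that the $N$th smallest eigenvalue of $Q$ is at least some $c_0=c_0(k,r)>0$.

\emph{Step 3: sampling.} Let $\phi$ be the vector of an orthonormal basis of $\Pol_r$. In this basis, $\hat Q$ averages independent copies of $\zeta\zeta^\top$, where $\zeta=\sum_ia_i(G)\phi(g_i)$. We have $|\zeta|^2\le\sum_i|\phi(g_i)|^2$, so $\E|\zeta|^4\le CM^2$ and $\E\|\hat Q-Q\|_F^2\le C\delta$. With probability at least $1-C\delta$, the $N$th smallest eigenvalue of $\hat Q$ is therefore at least $c_0/2$. In that case $\dist_\gamma(\beta_j,V)^2\le2\hat Q(\beta_j)/c_0$. Otherwise we use $\dist_\gamma(\beta_j,V)\le\|\beta_j\|_\gamma$. Taking expectations and applying Equation~\ref{eq:smallQ} completes the proof. $\square$

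\subsection{Proof of Theorem \ref{thm:indep}}

\emph{The target regression.} Let $\tilde\psi=\Gamma^{-1/2}\psi$, using the pseudo-inverse. Then $\E\tilde\psi\tilde\psi^\top\preceq I_k$ and $f=\sum_{j\le k}\beta_j\tilde\psi_j$ almost surely. For $h=\ip{p(X)}{\psi(Z)}$ with $p\in\Pol_r^k$, conditioning on $X$ gives
\[
\|h\|_4^2\le K^2\big\||\Gamma^{1/2}p(X)|^2\big\|_2\le K^2\sum_j\|(\Gamma^{1/2}p)_j(X)\|_4^2\le K^4\|h\|_2^2.
\]
The space $V$ is independent of the target data, and $\dim\mathcal F_V\le kN$. Lemma~\ref{lem:ls} yields
\begin{equation}\label{eq:split}
\risk(\hat f)\le C/n_T+C\,\E\dist(f,\mathcal F_V)^2.
\end{equation}
If $n_T$ is below the constant required by the lemma, Equation~\ref{eq:split} still holds because $\risk(\hat f)\le2n_T+2K^2$.

By independence, $\dist(f,\mathcal F_V)^2\le\min\{K^2,\kappa^2\sum_j\dist_\gamma(\beta_j,V)^2\}$. Also $\|\beta\|_\gamma^2\le\kappa^2\E Y^2\le\kappa^2K^2$. Applying Proposition~\ref{prop:features} conditionally on $\hat P$,
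\begin{equation}\label{eq:approx}
\E\dist(f,\mathcal F_V)^2\le C\kappa^4\delta^\alpha+K^2\,\mathbb P(\|\hat P-P\|_\gamma>\delta).
\end{equation}

\emph{Part (a).} We claim that the last probability is at most $C\kappa^2\delta^2$. This is trivial if $n_S\le C\dim\Pol_{2r}$. Otherwise, apply Lemma~\ref{lem:ls} with $W=Y^2$ and $\mathcal F=\Pol_{2r}$, which contains $P$. By Markov's inequality the probability is at most $2e^{-cn_S}+C\kappa^2\delta^4/\delta^2\le C\kappa^2\delta^2$. Equations~\ref{eq:split} and~\ref{eq:approx} give the risk bound. The running time is polynomial because $1/\delta\le n_S^{1/4}$.

\emph{Part (b).} We use the method of \citet{yatracos}. Let $\mathcal S=\{|\beta'|^2:\beta'\in\Pol_r^{k+1}\}$, and let $\mathcal A$ consist of the sets $\{p>p'\}$ with $p,p'\in\mathcal S$. Its VC dimension is at most $CM$. Choose $\hat P\in\mathcal S$ to minimize, up to $1/n_S$,
\[
\sup_{A\in\mathcal A}\Big|\int_A\hat P\,d\gamma-\hat\E[Y^2\one_A(X)]\Big|.
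\]
Since $P\in\mathcal S$, the sets $\{\hat P>P\}$ and $\{P>\hat P\}$ both lie in $\mathcal A$. Hence $\int|\hat P-P|\,d\gamma\le4\Delta(\mathcal A)+2/n_S$. Equation~\ref{eq:vc} and hypercontractivity give $\E\|\hat P-P\|_\gamma\le C\sqrt{M/n_S}$. With $\delta=\min\{1,(M/n_S)^{1/4}\}$, the probability in Equation~\ref{eq:approx} is at most $C\delta$. As $\kappa=1$, the result follows. $\square$

\subsection{Proof of Proposition \ref{prop:lower}}

The constant polynomials $b=\pm\epsilon$ give the same source law, and their divergence per target sample is $2\epsilon^2$. Lemma~\ref{lem:fano} with $D=1$, $\theta=2\epsilon^2$ and $\epsilon^2=c/n_T$ gives the first term.

Next let $b_v=\epsilon M^{-1/2}\ip v\phi$ for $v\in\{\pm1\}^M$, where $\phi$ is an orthonormal basis of $\Pol_r$. The divergence per target sample is at most $2\epsilon^2$. The same holds per source sample, by data processing. Lemma~\ref{lem:fano} applies with $D=M$, $\theta=\epsilon^2/2$ and $\epsilon^2=\min\{1,cM/(n_S+n_T)\}$, which gives the second term. All these models have $\E[Y\mid X]=0$ and $\mathrm{Var}(Y)=1+\epsilon^2$. The last claim is therefore the case $n_S=0$. $\square$

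\subsection{Proof of Proposition \ref{prop:entropy}}

The hypothesis persists when $m$ decreases, so we may assume that $m$ is a power of $4$.

\emph{Step 1: reduction to multilinear forms.} Let $p=\sum_{j\le r}p^{(j)}$ be the Hermite decomposition. Mehler's formula reads $\E_g\,p(sx+\sqrt{1-s^2}g)=\sum_js^jp^{(j)}(x)$. Using $s=0,1/r,\dots,1$, we can write $p^{(j)}$ as a fixed linear combination of these averages. By Jensen's inequality, $\{p^{(j)}:p\in\mathcal C\}$ satisfies the hypothesis with $CS$ in place of $S$.

It suffices to cover each of these $r+1$ sets. We then add the centres and move them into $\mathcal C$, which at most doubles the radius. For $j=0$, $C\sqrt m$ intervals suffice. For $j\ge1$, let $t$ be the symmetric $j$-linear form of the leading part of $p^{(j)}$. With independent $g_l\sim\gamma$ and independent random signs $\epsilon_l$,
\[
t(g_1,\dots,g_j)=\frac{j^{j/2}}{j!}\,\E_\epsilon\Big[\epsilon_1\cdots\epsilon_j\,p^{(j)}\Big(\frac{\sum_l\epsilon_lg_l}{\sqrt j}\Big)\Big],\qquad \|p^{(j)}\|_\gamma^2=j!\,\E\,t(g_1,\dots,g_j)^2.
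\]
After enlarging $S$ by a constant factor, the set $T$ of these forms satisfies $\E\max_{i\le4^m}|t_i(g_1,\dots,g_j)|\le S$ for all $t_i\in T$. By hypercontractivity, it is enough to cover $T$ in the norm $\nu_0(t)=\E|t(g_1,\dots,g_j)|$.

\emph{Step 2: replacing the Gaussian by a grid.} Draw independent $g_{l,i}\sim\gamma$ for $l\le j$ and $i\le m$. Let $\nu_l(t)$ be the mean of $|t(x_1,\dots,x_j)|$ over independent arguments, where $x_h$ is uniform on $g_{h,1},\dots,g_{h,m}$ for $h\le l$ and standard Gaussian for $h>l$. Then $\E\nu_j=\nu_0$, and the seminorm $\nu_j$ depends on only $m^j$ linear functionals.

Fix a finite non-empty $T_0\subset T$. Let $L=4^m$, and draw $\tau_0,\dots,\tau_{L-1}$ independently and uniformly from $T_0$. We construct a function $e\ge0$ on $T_0$, depending on the grid and on $\tau_1,\dots,\tau_{L-1}$, such that
\begin{equation}\label{eq:grid}
\nu_0(t-t')\le\nu_j(t-t')+e(t)+e(t')\quad(t,t'\in T_0),\qquad \E\,e(\tau_0)\le CS/\sqrt m.
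\end{equation}

Fix $l\in\{1,\dots,j\}$ and values $y$ of the other $j-1$ arguments. As a function of its $l$th argument, $t$ is then a vector $t(y)\in\R^d$. For $v\in\R^d$ put
\[
\varphi(v)=\E_g|\ip vg|-\frac1m\sum_i|\ip v{g_{l,i}}|,\qquad [v]=|v|+\frac1m\sum_i|\ip v{g_{l,i}}|,
\]
so that $|\varphi(v)-\varphi(v')|\le[v-v']$. Let $\pi(t,y)$ be the point among $\tau_1(y),\dots,\tau_{L-1}(y)$ that is nearest to $t(y)$ in Euclidean distance. Define
\[
e_l(t,y)=\max_{1\le a,a'<L}\big|\varphi(\tau_a(y)-\tau_{a'}(y))\big|+[t(y)-\pi(t,y)].
\]
Then $\varphi(t(y)-t'(y))\le e_l(t,y)+e_l(t',y)$.

Let $W(y)=\E_g\max_{0\le a<L}|\ip{\tau_a(y)}g|$, and average over $g_{l,1},\dots,g_{l,m}$. By symmetrization and contraction, the first term of $e_l(\tau_0,y)$ has mean at most $8W(y)/\sqrt m$. The second has mean at most twice the distance from $\tau_0(y)$ to its nearest neighbour among the other $\tau_a(y)$. By exchangeability, this distance has the same expectation as the average of all $L$ nearest-neighbour distances.

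The points whose nearest neighbour is farther than $C_1W(y)/\sqrt m$ are separated by that amount. For large $C_1$, Sudakov's inequality shows that there are at most $2^m$ of them, a fraction $2^{-m}$. All the distances are at most $CW(y)$. Therefore
\[
\E\,e_l(\tau_0,y)\le C\,\E W(y)/\sqrt m.
\]

Finally, $\nu_{l-1}(t)-\nu_l(t)=\int\varphi(t(y))\,d\lambda_l(y)$, where $\lambda_l$ is empirical in the arguments before the $l$th and Gaussian in those after it. The measure $\lambda_l$ is independent of the $\tau_a$ and of $g_{l,1},\dots,g_{l,m}$, and its mean is the standard Gaussian measure. Hence $\E\int W\,d\lambda_l\le S$. Summing over $l$ proves Equation~\ref{eq:grid} with $e(t)=\sum_l\int e_l(t,y)\,d\lambda_l(y)$.

\emph{Step 3: counting.} Let $s_m=C_2S/\sqrt m$, with $C_2\ge1$ large. Suppose that $T_0$ is $s_m$-separated for $\nu_0$ and lies in a $\nu_0$-ball of radius $2s_m$ with centre $t_*$. By Markov's inequality, the events $e(\tau_0)>s_m/4$ and $\nu_j(\tau_0-t_*)>8s_m$ each have probability at most $1/4$. So for some realization of the grid and of $\tau_1,\dots,\tau_{L-1}$, at least half of $T_0$ avoids both. By Equation~\ref{eq:grid}, these points are $s_m/2$-separated for $\nu_j$, and they lie in a $\nu_j$-ball of radius $8s_m$. Comparing volumes gives $|T_0|\le2\cdot33^{m^j}$.

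The part of $T$ in any ball of radius $2s_m$ is thus covered by $2\cdot33^{m^j}$ balls of radius $s_m$. The same argument applies to each of $1,4,16,\dots,m$ in place of $m$, and the radius halves at each stage. Since $T$ lies in a ball of radius $S\le2s_1$, multiplying the bounds gives a cover of radius $s_m$ and size $\exp(Cm^j)$. $\square$

\subsection{Proof of Theorem \ref{thm:overlap}}

\emph{Upper bound.} For $h=\ip{p(X)}{\psi(Z)}$ with $p\in\Pol_r^k$, condition (O), H\"older's inequality and hypercontractivity give
\begin{equation}\label{eq:norms}
K^{-1/2}\|p\|_\gamma\le\|h\|_2\le\|h\|_4\le C\|p\|_\gamma .
\end{equation}
Lemma~\ref{lem:ls} then gives risk $Cd^r/n_T$. If $n_T$ is too small for the lemma, the zero predictor gives it.

For the other term in $\Psi$, let $m=\lfloor\min\{c_1n_T^{1/(r+1)},\frac18\log(n_S/M)\}\rfloor$, with $c_1$ small. If $m<1$, that term is at least a constant and the zero predictor suffices. Otherwise it is enough to attain risk $C/m$.

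Let $L=4^m$. Let $\mathcal A$ consist of all intersections of at most $L$ sets $\{p^2>p'^2\}$ or $\{p^2\ge p'^2\}$ with $p,p'\in\Pol_r$. By Sauer's lemma its VC dimension is at most $CML\log L\le CML^2$. By Equation~\ref{eq:vc}, the event $\Omega=\{\Delta(\mathcal A)\le1/L\}$ satisfies $\mathbb P(\Omega^c)\le CL^2\sqrt{M/n_S}\le Ce^{-m}$. Define
\[
\mathcal C=\Big\{p\in\Pol_r:\ \int_Ap^2\,d\gamma\le K\big(\hat\E[Y^2\one_A(X)]+1/L\big)\text{ for all }A\in\mathcal A\Big\}.
\]
If $\hat\E Y^2>K^2+1$, predict zero. This does not happen on $\Omega$, since $\R^d\in\mathcal A$.

Otherwise, take any $p_1,\dots,p_L\in\mathcal C$ and partition $\R^d$ according to the first index that maximizes $p_i^2$. The cells lie in $\mathcal A$. Summing the defining inequalities gives $\E\max_ip_i(X)^2\le K(K^2+2)$. By Proposition~\ref{prop:entropy}, $\mathcal C$ contains a $(C/\sqrt m)$-net $\mathcal C_0$ of size at most $\exp(Cm^r)$. Let $\hat f$ minimize the target squared error over the finite set $\mathcal F=\{\ip p\psi:p\in\mathcal C_0^k\}$. Its loss is always at most $C$, by Equation~\ref{eq:norms}.

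Condition on a source dataset in $\Omega$. Equation~\ref{eq:envelope} shows that each $b_j$ lies in $\mathcal C$, so some $f_0\in\mathcal F$ has $\|f_0-f\|_2^2\le C/m$. Write $\|\cdot\|_T$ and $\ip\cdot\cdot_T$ for the empirical norm and inner product on the target data. Comparing the squared errors of $\hat f$ and $f_0$ gives
\[
\|\hat f-f_0\|_T\le2\|f_0-f\|_T+2\zeta,\qquad \zeta=\max_{h\in\mathcal F}\frac{|\ip w{h-f_0}_T|}{\|h-f_0\|_T},
\]
with $0/0=0$. The noise is Gaussian with $\sigma\le K$, so $\E\zeta^2\le Cm^r/n_T\le C/m$.

For each $h\in\mathcal F$, Equation~\ref{eq:norms} and the lower tail bound for sums of non-negative variables give
\[
\mathbb P\big(\|h-f_0\|_T^2<\tfrac12\|h-f_0\|_2^2\big)\le e^{-cn_T}.
\]
For small $c_1$, the union of these events over $\mathcal F$ has probability at most $e^{-cn_T/2}$. Altogether, $\risk(\hat f)\le C(1/m+e^{-cn_T/2}+e^{-m})\le C/m$.

\emph{Lower bound: the models.} Let $1\le m\le d/r$ and $0<\epsilon\le1$. Take $r$ disjoint blocks $x^1,\dots,x^r\in\R^m$ of coordinates. For a sign tensor $v\in\{\pm1\}^{m^r}$, viewed as an $r$-linear form, put
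\[
p_v(x)=\epsilon\,m^{-r/2}\,v(x^1,\dots,x^r),\qquad s(x)=1+m^{-r/2}\prod_l|x^l|.
\]
Let $\bar p_v(x)$ be $p_v(x)$ clipped to $[-s(x),s(x)]$. With $X,\xi,w$ independent and standard Gaussian, model $v$ is
\[
Z=s(X)\xi-\bar p_v(X),\qquad Y=p_v(X)+Z+w.
\]
The conditional second moment matrix of $(1,Z)$ has determinant $s^2$ and trace at most $3s^2$. Its smallest eigenvalue is therefore at least $1/3$. The eighth moments of $Z$ and $Y$ are bounded in terms of $r$. So (O) holds for large $K$.

In every model, the conditional density of $Z$ is at least $c/s(X)$ on $[-s(X),s(X)]$. Hence $\ell_v(h)+\ell_{v'}(h)\ge c\|p_v-p_{v'}\|_\gamma^2$. This is at least $c\epsilon^2$ when $v,v'$ differ in a quarter of their entries or more.

The divergence per target sample is at most $\frac12\|\bar p_v-\bar p_{v'}\|_\gamma^2+\frac12\|p_v-p_{v'}\|_\gamma^2\le4\epsilon^2$. In the source, $Y$ given $X$ has law $\mathcal N(p_v-\bar p_v,\,s^2+1)$. Within a set $\mathcal W$ of sign tensors, the total divergence is thus at most
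\begin{equation}\label{eq:kl}
4n_T\epsilon^2+n_S\max_{v\in\mathcal W}\|p_v-\bar p_v\|_\gamma^2 .
\end{equation}
Lemma~\ref{lem:fano} gives risk at least $c\epsilon^2$ whenever this is at most $m^r/128$. We make two choices, each with a small constant $c_2\le1/2$.

\emph{First choice.} Let $m=\min\{\lfloor d/r\rfloor,\lfloor n_T^{1/(r+1)}\rfloor\}$ and $\epsilon^2=c_2m^r/n_T\le c_2/m$. Apply Hoeffding's inequality on a product of $1/(2r)$-nets of the unit sphere of $\R^m$. It shows that at least half of all sign tensors satisfy $|v(x^1,\dots,x^r)|\le C\sqrt m\prod_l|x^l|$ for all $x$. They form a symmetric set $\mathcal W$. On it, $|p_v|\le C\epsilon\sqrt m\,s\le s$, so the second term of Equation~\ref{eq:kl} vanishes. The risk is at least $c\min\{d^r/n_T,\,n_T^{-1/(r+1)}\}$.

\emph{Second choice.} Let $m=\lfloor d/r\rfloor$ and $\epsilon^2=c_2\min\{m^r/n_T,\,1/\log(e+n_S/m^r)\}$. For fixed $x$ and uniform $v$, $p_v(x)$ is a Rademacher sum of variance at most $\epsilon^2s^2$, where $s=s(x)$. Hence
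\[
\E_v(|p_v(x)|-s)_+^2\le\int_0^\infty4t\,e^{-(s^2+t^2)/(2\epsilon^2s^2)}\,dt=4\epsilon^2s^2e^{-1/(2\epsilon^2)}.
\]
Integrate over $x$ and apply Markov's inequality. A symmetric set $\mathcal W$ containing at least half of the sign tensors has $\|p_v-\bar p_v\|_\gamma^2\le C\epsilon^2e^{-1/(2\epsilon^2)}$. Since $n_Se^{-1/(2\epsilon^2)}\le m^r$, Equation~\ref{eq:kl} is at most $Cc_2m^r$. The risk is at least $c\min\{d^r/n_T,\,1/\log(e+n_S/d^r)\}$.

The larger of the two lower bounds is at least $c\Psi$. $\square$

\subsection{Proof of Proposition \ref{prop:nogain}}

In each model the law of $(X,Y)$ does not depend on $v$. In (a), $Y$ is a fair coin given $X$. In (b), $\Lambda$ agrees on $[0,3/2]$ with the distance to the nearest integer, so shifting the uniform $Z$ by at most $1/2$ does not change the law of the output. In (c), $Y=\xi+w$. In (d), $\ip vX=\pm1$. The divergence per target sample is at most $4$ in all cases. By Lemma~\ref{lem:fano} with $D=d$, it remains to prove separation by a constant when $\ip v{v'}\le1/2$.

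In (d), $\|f_v-f_{v'}\|_2^2=|v-v'|^2\ge1$. In the other cases, the event
\[
B=\{-3\le\ip vX\le0,\ \ \tfrac12\le\ip{v'}X\le1\}
\]
has probability bounded below by an absolute constant. In (a), $|f_v-f_{v'}|\ge c$ on $B\cap\{Z\ge1\}$. In (b), the difference on $B$ is $\Lambda(Z)-\Lambda(Z+\frac12)$, whose mean square is $1/12$. In (c), $|f_v-f_{v'}|\ge1/2$ on $B$, and there both conditional densities of $Z$ are bounded below on $[-1,1]$. In each case $\ell_v(h)+\ell_{v'}(h)\ge c$ for all $h$. $\square$

\subsection{Condition (I) for log-concave inputs}\label{app:logconcave}

Let $\mu$ be isotropic with log-concave density $\omega$. The inequality $\|p(X)\|_4\le C\|p(X)\|_2$ on $\Pol_{2r}$ holds with $C$ depending only on $r$ \citep{carbery}. Let $\|p\|_{\rm co}$ be the Euclidean norm of the coefficients of $p$. The Hermite expansion shows that $\|p\|_{\rm co}$ and $\|p\|_\gamma$ agree up to a factor $Cd^C$. Each monomial has bounded moments under $\mu$, so $\|p\|_\mu\le Cd^C\|p\|_{\rm co}$.

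For the converse, $\omega(u)\ge e^{-Cd}\sup\omega$ when $|u|\le1/9$ \citep[Theorem 5.14]{lv}. With $t=1/(2d)$, log-concavity gives $\omega((1-t)x+tu)\ge c\,\omega(x)$. A change of variables then gives $\|p\|_\mu^2\ge c\,\E\,p((1-t)X+tu)^2$. Average $u$ over the cube $\{\max_i|u_i|\le1/(9\sqrt d)\}$, and use $\mathbb P(|X|\le2\sqrt d)\ge3/4$. It follows that $\|p\|_\mu^2$ is at least $c$ times the mean of $p^2$ over some cube of side $d^{-3/2}/9$ whose centre has norm at most $2\sqrt d$. Expanding in products of Legendre polynomials on this cube gives $\|p\|_\mu\ge cd^{-C}\|p\|_{\rm co}$. Hence $\kappa\le Cd^C$. $\square$

\end{document}
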